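# Minimum Number of Distinct Link Weights for Locating Diffusion Sources from a Single Node

Claude

*Autonomous unpublished manuscript*

## Abstract

With independent random link weights, noise-free readings from any one node of a connected undirected network determine the whole state of a diffusion, and hence its sources. With identical weights, many nodes may be needed. We ask how many *different* weights are required. Let $N_{\rm w}$ be the least number of distinct positive values that can be placed on the links so that every node, on its own, determines the state. For every connected network with at least three nodes and maximum degree $\Delta$, we prove
$$\theta-O(\log\Delta)\le N_{\rm w}\le 1.26\,\theta+O(\log\Delta),$$
where $\theta$ is an explicit count of small repeated subnetworks. On a tree, $N_{\rm w}$ is within $O(\log\Delta)$ of the number of link colours needed to break all symmetries. For fixed minimum degree $\delta$ and large $\Delta$, the largest possible value is asymptotic to $((\delta-1)!\,\Delta)^{1/\delta}$. The giant component of an Erdős–Rényi network with $N$ nodes and fixed mean degree above one needs $(1+o(1))\ln N/\ln\ln N$ values, with high probability. The proofs assign the weights so that the Laplacian characteristic polynomial, apart from its zero root, is irreducible.

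## 1. Introduction

Tracing a pollutant or an infection to its origin usually has to be done from a few monitored sites. For linear diffusion, Hu, Han, Lai and Wang [1] call these sites *messengers* and study how many are needed. They compare two extremes. With equal link weights, a positive fraction of the nodes may have to be messengers. With an independent random weight on every link, they find that one messenger suffices in a connected undirected network. An engineered network usually lies between these extremes, since it is built from a limited range of pipes or conductors. How large must that range be for a single messenger to work?

The random extreme is well understood. Poignard, Pereira and Pade [2] proved that generic weights give simple Laplacian eigenvalues and eigenvectors without zero entries. Pineda Montoya et al. [3] recently showed that the nonconstant eigenvectors also have pairwise distinct entries, and that polynomially bounded integer weights suffice. Both works use one free parameter per link. In the unweighted case, leaves with a common neighbour and other twin nodes are familiar obstructions [4, 5]. Structural controllability with tied parameters [6, 7] tests a given pattern of equal weights, but does not minimize over patterns.

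There is also a combinatorial counterpart. The *distinguishing index* $D'$ is the least number of link colours in a colouring preserved by no nontrivial automorphism. It satisfies $D'\le\Delta$ except for three short cycles [8], and $D'\le\lceil\sqrt\Delta\rceil+1$ in networks without leaves [9]. Breaking symmetry, however, does not rule out accidental coincidences of eigenvalues.

In this paper we estimate the number of weights for each individual network. It is governed by subnetworks of at most $\lceil\log_2\Delta\rceil$ nodes. Once eigenvectors confined to such subnetworks have been excluded, $O(\log\Delta)$ further values remove every other obstruction, however large the network is.

Three ingredients are borrowed. Irreducibility as a certificate of controllability appears in Godsil's work [10]. Building up a spanning tree from long paths is used in [2], with a new weight at each step. Counting components per deleted node comes from Chvátal's notion of toughness [11]. The main new step is a way to reuse the same few weights at every depth of a spanning tree.

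## 2. Results

### 2.1 Diffusion with a limited number of weights

Throughout, $G$ is a connected simple undirected network with $N\ge3$ nodes and maximum degree $\Delta$, and
$$s=\lceil\log_2\Delta\rceil .$$
Given positive link weights, let $L=D-W$ be the weighted Laplacian. The diffusion and the reading at node $v$ are
$$\mathbf x(t+1)=(I-\beta L)\mathbf x(t),\qquad y(t)=x_v(t),\qquad\beta>0 .$$
The weights are known and the readings are exact. We call $v$ a *single messenger* if $y(t_0),\dots,y(t_0+N-1)$ determine $\mathbf x(t_0)$. By the Popov–Belevitch–Hautus test [12], this holds exactly when no eigenvector of $L$ vanishes at $v$.

Let $N_{\rm w}(G)$ be the least number of distinct values in a positive weighting for which every node is a single messenger.

### 2.2 Minimum number of weights for arbitrary networks

Let $S$ be a nonempty set of nodes and $X$ a component of $G-S$. Take $X$ together with all links that meet it, and merge the ends lying in $S$ into one *ground* node. The isomorphism class of this grounded multigraph is the *shape* of $X$. For a shape $A$ we use the following quantities.

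- $e_A$ is its number of links.
- $\Gamma_A$ is the group of permutations of its links induced by automorphisms that fix the ground. Parallel ground links may be exchanged.
- $o_A$ is the number of $\Gamma_A$-orbits of ground links.
- $\mu_A=\max_S\lceil c_A(S)/|S|\rceil$, where $c_A(S)$ counts the components of $G-S$ of shape $A$.

Define
$$\theta=\max_{e_A\le s}\big(|\Gamma_A|\,\mu_A\big)^{1/e_A},\qquad
\theta^+=\max_{e_A\le s}\big(o_A|\Gamma_A|\,\mu_A\big)^{1/e_A}.$$
For example, the shape with one link contributes $\ell$, the largest number of leaves at one node.

**Theorem 1.** *For every such network,*
$$\theta-s+1\ \le\ N_{\rm w}\ \le\ \theta^++8s+8\ \le\ 1.26\,\theta+8s+8 .$$

All our upper bounds are attained by a fixed partition of the links into classes. Almost every choice of one positive value per class then works, and so does some choice of integers not exceeding $N^3$.

The next theorem shows that two apparently weaker goals cost almost as much. Call an eigenvector *local* if every connected component of its support has at most $s$ nodes. Let $N_{\rm w}^{\rm loc}$ be the least number of values in a positive weighting with no local eigenvector. Let $N_{\rm w}^{\rm one}$ be the least number in a positive weighting for which at least one node is a single messenger. Both are at most $N_{\rm w}$.

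**Theorem 2.** *For every such network,*
$$N_{\rm w}\le\min\{N_{\rm w}^{\rm loc},N_{\rm w}^{\rm one}\}+6s+4 .$$
*For every large $s$ there is a tree with $\Delta=2^s$ and $N_{\rm w}\ge N_{\rm w}^{\rm loc}+s/10-1$.*

### 2.3 Analytical results for model networks

On trees, symmetry is the only obstruction up to the same additive error.

**Theorem 3.** *If $G$ is a tree, then $D'(G)-1\le N_{\rm w}\le D'(G)+8s+7$.*

This fails in the presence of cycles. Subdivide every link of the complete graph $K_n$ once, with $n\ge6$. The result has $D'=2$, because there is an asymmetric graph on $n$ nodes. Yet inequality (1) below, applied to the subdividing nodes, gives $N_{\rm w}\ge\sqrt{n-1}-1$.

A larger minimum degree lowers the worst case sharply.

**Corollary 4.** *Fix $\delta\ge1$. Among connected networks with all degrees between $\delta$ and $\Delta$, the largest value of $N_{\rm w}$ is*
$$\big((\delta-1)!\,\Delta\big)^{1/\delta}+O_\delta\big(\Delta^{1/(\delta+1)}\big)\qquad(\Delta\to\infty).$$

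When leaves are plentiful, they decide the answer.

**Corollary 5.** *If $\ell\ge3\sqrt\Delta$, then $\ell\le N_{\rm w}\le\ell+O(\log\Delta)$. For the giant component of an Erdős–Rényi network with $N$ nodes and fixed mean degree greater than one,*
$$N_{\rm w}=(1+o(1))\frac{\ln N}{\ln\ln N}$$
*with probability tending to one.*

## 3. Weight assignment based on irreducibility

We colour the links and give colour $c$ the weight $w_c$. Weights are *generic* if they are positive and algebraically independent over $\mathbb Q$. Unless stated otherwise, eigenvectors are taken at generic weights.

Let $H$ be a connected coloured graph, possibly with a ground node. Its matrix $M_H=\sum_cw_cM_c$ is the weighted Laplacian, with the row and column of the ground deleted. Vectors are extended by zero to the ground. Put
$$\chi_H=\begin{cases}\det(zI-M_H)&\text{if $H$ has a ground},\\ \det(zI-M_H)/z&\text{otherwise}.\end{cases}$$
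This polynomial in $z$ and the $w_c$ is homogeneous, monic in $z$, and not divisible by $z$. We call $H$ *irreducible* if $\chi_H$ is irreducible over $\mathbb Q$. Lemma 9 below shows that every node of an irreducible network is a single messenger.

**Skeleton and pockets.** Fix a depth-first search tree of $G$ with any root. Every link of $G$ joins a node to one of its ancestors. Call a node *large* if its subtree, itself included, has more than $s$ nodes. The root is large because $s<N$. A *tip* is a large node with no large child.

At each tip, select whole child subtrees one at a time until they contain at least $s$ nodes in total. The tip and the selected subtrees form a *bud*. A bud is a tree with between $s$ and $2s-1$ links.

The *skeleton* $T$ is the subtree of the search tree formed by the large nodes and the buds. The remaining maximal subtrees are the *pockets*. The ancestor property gives two facts.

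- The pockets are the components of $G-V(T)$, and each has at most $s$ nodes.
- A bud node other than the tip has all its $G$-neighbours in $T$.

Call a colouring *exposing* if no eigenvector is supported in the union of the pockets. This depends only on the links that meet pockets.

**Proposition 6.** *The skeleton has an irreducible colouring with at most $6s+4$ colours. If $G$ has an exposing colouring, then recolouring $T$ in this way, with new colours, makes $G$ irreducible.*

To find an exposing colouring, choose for each pocket one link that leaves it. This is its *anchor link*, and the outer end is its *anchor*.

**Proposition 7.** *Suppose that, for every shape $A$ with $e_A\le s$, each node anchors at most $m_A$ pockets of shape $A$. Let $K\ge2s+2$ be an integer such that, for all these shapes,*
$$K(K-1)\cdots(K-e_A+1)\ \ge\ o_A|\Gamma_A|\,m_A .$$
*Then $G$ has an exposing colouring with at most $K+1$ colours. Consequently $N_{\rm w}\le K+6s+5$.*

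## 4. Discussion

The single-messenger finding of [1] needs much less variety than one random number per link. Up to a logarithmic term, the variety required is set by small pieces of the network that compete for the same attachment nodes. By Lemma 9, our weightings also have the distinct-entry property of [3].

The values must be placed deliberately. Suppose a network has $p$ disjoint pairs of leaves, each pair with a common neighbour. If every link draws its weight independently from the same distribution on $k$ values, all these pairs receive unequal weights with probability at most $(1-1/k)^p$.

Our results concern undirected networks and exact readings, and give no bound on noise amplification. We do not know whether the logarithmic term in Theorem 3 can be replaced by a constant.

## 5. Methods

### 5.1 Algebraic lemmas

Factors are taken over $\mathbb Q$ and normalized to be monic in $z$. At generic weights, distinct irreducible factors have no common root.

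**Lemma 8.** *Let $F$ be an irreducible factor of $\chi_H$, and let $I$ be a set of colours. Suppose $F$ becomes a power of $z$ when all weights outside $I$ are set to zero. Then every eigenvector belonging to a root of $F$ has equal values at the two ends of each link with colour in $I$.*

*Proof.* The product of the distinct irreducible factors of $\det(zI-M_H)$ has nonzero discriminant at generic weights. Nearby, the eigenvalues are therefore analytic and have constant multiplicities. First-order perturbation theory [13] gives
$$\partial\lambda/\partial w_c=\phi^{\mathsf T}M_c\phi\ge0$$
for every unit eigenvector $\phi$ of $\lambda$.

The sum of the roots of $F$ is a linear form in the weights. By hypothesis, it contains no $w_c$ with $c\in I$. For such $c$, the nonnegative derivatives of these roots sum to zero, so each is zero. Finally, $\phi^{\mathsf T}M_c\phi$ is the sum of the squared differences of $\phi$ across the links of colour $c$. ∎

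**Lemma 9.** *If $H$ is irreducible, no eigenvector vanishes at a non-ground node. If $H$ also has no ground, every nonconstant eigenvector has pairwise distinct entries.*

*Proof.* The roots of $\chi_H$ are simple and conjugate over $\mathbb Q(w)$. Their eigenvectors, suitably scaled, are conjugate too. A rational linear form that vanishes on one of them therefore vanishes on their span. This span is the whole space in the grounded case and $\mathbf 1^\perp$ otherwise. Apply this to a coordinate and to a difference of two coordinates. ∎

For an irreducible colouring of $G$, the product of the $N$ single-node observability determinants is thus a nonzero polynomial in the weights. Its degree is less than $N^3$. It is nonzero almost everywhere, and at some point with coordinates in $\{1,\dots,N^3\}$. This proves the statement following Theorem 1.

**Lemma 10.** *Let $H'$ be an irreducible subgraph of $H$ whose colours occur on no other link of $H$. Assume that:*

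1. *$H'$ contains the ground, or a node all of whose neighbours lie in $H'$;*
2. *no eigenvector of $H$ vanishes on all nodes of $H'$.*

*Then $H$ is irreducible.*

*Proof.* Setting the weights outside $H'$ to zero turns $\chi_H$ into $\chi_{H'}$ times a power of $z$. If $\chi_H$ were reducible, one of its irreducible factors would become a power of $z$. Take an eigenvector $\phi$ for a root $\lambda$ of this factor, noting that $\lambda\ne0$.

By Lemma 8, $\phi$ equals a constant $\gamma$ on $H'$. Assumption 1 gives $\gamma=0$: either the ground has value zero, or the eigenvalue equation at the specified node reads $\lambda\gamma=0$. This contradicts assumption 2. ∎

Call a colouring *rainbow* if all links have different colours.

**Lemma 11.** *A rainbow tree with at least one link is irreducible, both without a ground and with one leaf as the ground. So is any grounded graph containing such a grounded tree as a spanning subgraph, provided the tree's colours occur nowhere else.*

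*Proof.* A single link has polynomial $z-2w$, or $z-w$ if grounded. Add leaves one at a time and apply Lemma 10. Assumption 1 holds because the old tree contains the ground or a node not adjacent to the new leaf. An eigenvector that vanishes on the old tree also vanishes at the new leaf, by the equation at the leaf's neighbour. The last assertion is a further application of Lemma 10. ∎

**Lemma 12.** *Fix a colouring and a set $U$ of nodes. If an eigenvector is supported in $U$ at one generic choice of weights, then the same is true at every nonnegative choice.*

*Proof.* The condition says that, for some eigenvalue $\lambda$, the columns of $M_H-\lambda I$ indexed by $U$ are dependent. Any two generic choices are related by a field isomorphism. It extends to the algebraic closures and preserves this condition. Generic choices are dense, and the condition is closed by compactness of the unit sphere. ∎

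**Lemma 13.** *A rainbow-coloured shape is determined, up to colour-preserving isomorphism, by its polynomial.*

*Proof.* Write $M=\sum_fw_fb_fb_f^{\mathsf T}$, where $b_f$ is the signed incidence vector of link $f$ with the ground coordinate deleted. The polynomial determines $\operatorname{tr}M$, $\operatorname{tr}M^2$ and $\operatorname{tr}M^3$. For distinct links $f,g,h$, their coefficients give the following.

- $|b_f|^2$ is the number of non-ground ends of $f$.
- $(b_f\cdot b_g)^2$ equals $1$ exactly when $f$ and $g$ share a non-ground node.
- $(b_f\cdot b_g)(b_g\cdot b_h)(b_h\cdot b_f)$ equals $1$ exactly when all three links share a non-ground node. A triangle gives $-1$.

Two links share at most one non-ground node. We therefore recover the set of links at each non-ground node of degree at least two. All remaining non-ground ends are nodes of degree one. ∎

### 5.2 Proof of Proposition 6

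**Pieces.** For a tip $v$, let $p(v)$ be the number of nodes in its bud. For any other large node $v$, choose a large child $v'$ maximizing $p(v')$, and put $p(v)=1+p(v')$. Links from nodes to their unchosen large children are *connectors*.

Deleting the connectors splits $T$ into *pieces*. Each piece is a path, possibly without links, that descends from a top node to a tip and ends in that tip's bud. A piece with top node $v$ has $p(v)$ nodes.

The pieces form a rooted tree. By the maximal choice of $v'$, every child piece has fewer nodes than its parent. In particular, the root piece $P_0$ is strictly the largest. The *class* $i\in\{0,1\}$ of a piece is the parity of its depth in this tree.

**Colours.** For each class $i$, reserve a palette $R_i$ of $3s$ colours, a path colour $q_i$ and a connector colour $a_i$. These are $6s+4$ different colours in all. For a piece of class $i$:

- its path has colour $q_i$;
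- its bud is rainbow, with colours from $R_i$;
- the connectors to its children have colour $a_i$.

Children attached at the same node receive different sets of bud colours. This is possible because a bud with $b$ links, where $s\le b\le2s-1$, has
$$\binom{3s}{b}\ge\binom{3s}{s}\ge3^s\ge\Delta$$
available sets.

**Step 1: each piece is irreducible.** The bud is irreducible by Lemma 11. Apply Lemma 10 with $H'$ equal to the bud. A leaf of the bud other than the tip satisfies assumption 1. An eigenvector that vanishes on the bud vanishes at successive nodes of the path, so assumption 2 holds.

The same argument applies to the *planted* piece, which includes the connector above it with the upper end grounded.

**Step 2: each cluster is irreducible.** The *cluster* $C(P)$ consists of a piece $P$, its children and the connectors between them. The colours of $P$ occur nowhere else in $C(P)$, and a bud leaf of $P$ satisfies assumption 1.

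Suppose an eigenvector of $C(P)$ vanishes on $P$. It is nonzero on some child $Q$, attached at a node $u$, and restricts to an eigenvector of the planted $Q$. The planted children at $u$ have irreducible polynomials. These are distinct because their traces differ. So the vector vanishes on every other child at $u$.

The equation at $u$ now forces a zero at the top node of $Q$, contrary to Lemma 9. Thus assumption 2 holds, and Lemma 10 applies.

**Step 3: the skeleton is irreducible.** Let a superscript $0$ denote setting $w_{a_0}=w_{a_1}=0$. Up to powers of $z$,
$$\chi_T^0=\prod_P\chi_P,\qquad\chi_{C(P)}^0=\chi_P\prod_{Q\text{ child of }P}\chi_Q .$$

Let $F$ be an irreducible factor of $\chi_T$. If $F^0$ were a power of $z$, Lemma 8 would give an eigenvector with nonzero eigenvalue that is constant on each piece. The equation at a bud leaf would make each constant zero, which is impossible. Hence $\chi_Q$ divides $F^0$ for some piece $Q$. Choose such a $Q$ with as many nodes as possible.

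Suppose $Q\ne P_0$, and let its class be $1-i$. Set only $w_{a_{1-i}}=0$. The skeleton splits into the clusters $C(P)$ with $P$ of class $i$, together with $P_0$ alone if $i=1$. By Steps 1 and 2, the specialized $F$ is a product of some of their polynomials and a power of $z$.

One of these factors becomes divisible by $\chi_Q$ when $w_{a_i}$ is also set to zero. It is not $\chi_{P_0}$, which is irreducible of larger degree. So it is some $\chi_{C(P)}$.

The polynomials $\chi_P$ and $\chi_Q$ differ, because they involve disjoint nonempty sets of colours. Therefore $\chi_Q=\chi_{Q'}$ for a child $Q'$ of $P$. Comparing degrees gives $|Q|=|Q'|<|P|$. But $\chi_P$ divides $\chi_{C(P)}^0$, which divides $F^0$. This contradicts the choice of $Q$.

Thus $\chi_{P_0}$ divides $F^0$ for every irreducible factor $F$. Since $P_0$ is strictly the largest piece, $\chi_{P_0}$ occurs only once in $\chi_T^0$. So $\chi_T$ is irreducible.

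**Step 4: the whole network.** Recolour $T$ inside an exposing colouring of $G$, and apply Lemma 10 with $H'=T$. A bud node other than the tip satisfies assumption 1. Assumption 2 is the exposing property, which the recolouring does not affect. ∎

### 5.3 Proof of Proposition 7

We use the *labels* $1,\dots,K$ and a spare colour $0$. Each pocket is regarded as a grounded graph.

**Pockets with at most $s$ links.** The group $\Gamma_A$ acts freely on the rainbow labellings of a shape $A$. By hypothesis there are at least $o_Am_A$ isomorphism classes of such labellings. Reserve $m_A$ classes for each orbit $O$ of ground links, with different classes for different orbits. In each class reserved for $O$, mark the label of one link in $O$.

Give a pocket whose anchor link lies in $O$ one of the classes reserved for $O$, placed so that the anchor link carries the marked label. Pockets with the same anchor and shape can be given different classes.

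**Pockets with more than $s$ links.** Choose $s+1$ links that include the anchor link and a spanning tree of the pocket. Give them different labels, with the least one on the anchor link. Give the other links colour $0$. Since $\binom K{s+1}\ge2^{s+1}\ge\Delta$, pockets with the same anchor can be given different label sets.

All links that meet no pocket receive colour $0$.

**The colouring is exposing.** Every pocket is irreducible by Lemma 11. In its trace, a label has coefficient $1$ if its link leaves the pocket, and $2$ if its link is internal. Together with Lemma 13, this shows that pockets with the same polynomial have

- the same labels on internal links, and the same labels on outgoing links;
- the same label on their anchor links;
- different anchors.

Suppose an eigenvector is supported in the pockets, and let $\mathcal C$ be the set of pockets on which it is nonzero. They share an eigenvalue, so they have the same polynomial.

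Set to zero the weight of colour $0$ and the weights of their outgoing labels other than the anchor label. Keep the other weights generic. By Lemma 12, there is still an eigenvector supported in the union of $\mathcal C$.

Each pocket in $\mathcal C$ is now attached only by its anchor link, and is still irreducible by Lemma 11. Since the anchors differ, the equation at each anchor forces a zero at the inner end of that anchor link. By Lemma 9, the vector vanishes on every pocket of $\mathcal C$, a contradiction.

The bound on $N_{\rm w}$ follows from Proposition 6 and Lemma 9. ∎

### 5.4 Proofs of Theorems 1–3

**Theorem 1, lower bound.** Take a weighting with $k$ values for which every node is a single messenger. Suppose more than $|S|$ components of $G-S$ are isomorphic as weighted grounded graphs. Choose an eigenvector on each, all with the same eigenvalue. Some nontrivial combination of them satisfies the $|S|$ eigenvalue equations at the nodes of $S$. This gives an eigenvector of $L$ that vanishes on $S$, which is impossible.

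Hence $\mu_A$ is at most the number of $\Gamma_A$-orbits of $k$-colourings of $A$. Write $e=e_A$. By Burnside's lemma,
$$|\Gamma_A|\,\mu_A\le\sum_{g\in\Gamma_A}k^{\operatorname{cyc}(g)}\le\sum_{g\in\operatorname{Sym}(e)}k^{\operatorname{cyc}(g)}=k(k+1)\cdots(k+e-1),$$
where $\operatorname{cyc}(g)$ is the number of cycles of $g$. Therefore, for every shape,
$$N_{\rm w}\ge\big(|\Gamma_A|\,\mu_A\big)^{1/e_A}-e_A+1.\tag{1}$$

**Theorem 1, upper bound.** Let $\mathcal F$ be a nonempty family of pockets of shape $A$, and let $S$ be their set of outside neighbours. The members of $\mathcal F$ are components of $G-S$, so $|\mathcal F|\le\mu_A|S|$. By Hall's theorem, anchors can be chosen so that each node anchors at most $\mu_A$ pockets of shape $A$. Proposition 7 with $K=\lceil\theta^+\rceil+2s+2$ gives $N_{\rm w}\le\theta^++8s+8$.

If $n$ nodes of $A$ carry ground links, then $o_A\le n$ and $e_A\ge2n-1$. Hence
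$$o_A^{1/e_A}\le\big((e_A+1)/2\big)^{1/e_A}\le2^{1/3}<1.26,$$
and so $\theta^+\le1.26\,\theta$. ∎

**Theorem 2.** Take a weighting with no local eigenvector, and colour the links by their values. A vector supported in the pockets is local, so this colouring is exposing by Lemma 12.

If instead the weighting has a single messenger $v$, root the search tree at $v$. A vector supported in the pockets vanishes at $v$, so the colouring is again exposing. In both cases Proposition 6 gives the upper bound.

For the example, join a root to $2^s$ centres and give each centre $s$ leaves. Colour the root links $0$, and the leaf links at each centre $1,\dots,s$. Consider any eigenvector.

- If it vanishes at the root, it is nonzero on all $s+1$ nodes of some branch, by Lemmas 9 and 11.
- If it is nonzero at the root, it is nonzero at every centre. Indeed, the equation at a zero centre would require a nonzero leaf, which forces $\lambda=w_c$ for some $c\ge1$. Lemma 8 with $I=\{0\}$ would then equate the values at the centre and the root.

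No eigenvector is local, so $N_{\rm w}^{\rm loc}\le s+1$.

Now suppose $k$ values make every node a single messenger. The lower-bound argument with $|S|=1$ shows that the leaf links at a centre have distinct weights, and that no two branches are weighted alike. Thus $k\binom ks\ge2^s$. For $k\le1.1s$, the estimate $\binom kj\le(\mathrm ek/j)^j$ gives $\binom ks=\binom k{k-s}\le1.5^s$. So $k>1.1s$ when $s$ is large. ∎

**Theorem 3.** In a tree, every pocket has one outgoing link and at most $s$ links, so $o_A=1$. Suppose $m$ pockets of shape $A$ share an anchor. In a distinguishing colouring, their colourings lie in different $\Gamma_A$-orbits and have trivial stabilizers. Otherwise a colour-preserving symmetry would extend by the identity to all of $G$. Hence $m|\Gamma_A|\le D'(G)^{e_A}$. Proposition 7 with $K=D'(G)+2s+2$ gives the upper bound.

For the lower bound, take a weighting that attains $N_{\rm w}$. Let $g$ be a weight-preserving automorphism that fixes a node. For every eigenvector $\phi$, the vector $\phi-\phi\circ g$ lies in the same eigenspace and vanishes at that node. It is therefore zero, so $g$ is the identity.

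Now give one leaf link a new colour. Any automorphism preserving the resulting colouring fixes that leaf and preserves the old weights. Thus $D'(G)\le N_{\rm w}+1$. ∎

### 5.5 Proofs of the corollaries

Every component of $G-S$ sends a link to $S$, so $\mu_A\le\Delta$. Also $|\Gamma_A|\le e_A!$. A shape with $e$ links therefore contributes at most $1.26\,e\Delta^{1/e}$ to $\theta^+$.

The function $e\mapsto e\Delta^{1/e}$ first decreases and then increases, and $s\Delta^{1/s}\le2s$. So, for $d\ge1$, the shapes with $d\le e_A\le s$ contribute at most
$$1.26\max\{d\,\Delta^{1/d},\,2s\}.\tag{2}$$

**Corollary 4.** With minimum degree at least $\delta$, no shape that occurs has fewer than $\delta$ links. The only possible shape with exactly $\delta$ links is one node with $\delta$ ground links. It has $o_A=1$, $|\Gamma_A|=\delta!$ and $\mu_A\le\lceil\Delta/\delta\rceil$. Theorem 1 and (2), with $d=\delta+1$, give the upper bound.

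For the complete bipartite network $K_{\delta,\Delta}$, take $S$ to be the side with $\delta$ nodes. Then (1) gives
$$N_{\rm w}\ge\big((\delta-1)!\,\Delta\big)^{1/\delta}-\delta+1. \qquad∎$$

**Corollary 5.** Inequality (1) for the one-link shape gives $N_{\rm w}\ge\ell$. By (2) with $d=2$, we have $\theta^+\le\max\{\ell,\,2.52\sqrt\Delta,\,2.52\,s\}$. Theorem 1 now gives the first assertion.

For the random network we use three standard facts, each holding with probability tending to one.

- At fixed mean degree above one, there is a unique component of linear size [14].
- The maximum degree is $(1+o(1))\ln N/\ln\ln N$ [14].
- Throwing $\Theta(N)$ balls independently and uniformly into $\Theta(N)$ bins gives maximum load $(1+o(1))\ln N/\ln\ln N$ [15].

Set aside a set $B$ of $\lfloor\varepsilon N\rfloor$ nodes, with $\varepsilon>0$ so small that $G-B$ still has mean degree above one. With probability tending to one, $G-B$ has a component $C$ of linear size, and linearly many nodes of $B$ have no neighbour in $B$.

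Each of these nodes, independently and with probability bounded away from zero, has exactly one link, which ends in $C$. So linearly many of them do. Conditional on which ones do, their neighbours are independent and uniform in $C$.

Since $C$ lies in the giant component, that component has $\ell\ge(1-o(1))\ln N/\ln\ln N$. Combining this with $\ell\le\Delta$ and the first assertion completes the proof. ∎
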